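\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\def\paradot#1{\par\vspace{1.5ex}\noindent{\bfseries\boldmath #1.}}
\def\qed{\hspace*{\fill}$\Box$\par\medskip}
\def\e{{\rm e}}
\def\one{{\bf 1}}
\def\eps{\varepsilon}
\def\Bmin{B^{\min}}
\def\Bmax{B^{\max}}

\begin{document}
\title{\bf Following the Perturbed Leader with\\ Individual Loss Ranges and Switching Fees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hutter and Poland showed that a hierarchy of perturbed leaders has
regret of order $\sqrt{Lk}$ against every expert of loss $L$ and
complexity $k$ in a countable class. Their losses have a common range,
and changing experts is free. We give each expert its own loss range
$S$ and its own fee $D$, payable whenever the learner leaves it.
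Neither has to be bounded over the class. A single perturbed leader
with nothing to tune has expected regret, all fees included, at most
$\sqrt{2(S+2D)Lk}+(S+D)k$ up to a factor $1+O(1/\sqrt k)$, where $S$
and $D$ are those of the comparator. The complexity carries a
surcharge of $\frac12\ln(S+D)$, which we show to be necessary. Both
constants are optimal, and a finer form of the bound is matched by a
lower bound for all ratios $L/k$ and $D/S$. For bounded ranges and
fees, occasional redrawing of the perturbation gives the same bound
for the actual cost, with a sub-Gaussian tail.
\end{abstract}

\tableofcontents

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{secInt}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

In Prediction with Expert Advice, a learner selects an expert in each
round and incurs that expert's loss. Its regret against an expert is
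the difference between their cumulative losses. In an infinite class
the regret cannot be uniformly small. One therefore assigns each expert
a complexity $k^i$ and asks for a bound in terms of $k^i$ and the
expert's cumulative loss $L^i$.

Follow the Perturbed Leader (FPL) \cite{Han57,KV05} selects the expert
whose randomly perturbed past loss is smallest. Hutter and Poland
\cite{HP05} analyzed it for countable classes and adaptive learning
rates. Their strongest result for general weights
\cite[Thm.~9]{HP05} uses a two-level hierarchy. For losses in $[0,1]$
it bounds the expected regret by
\begin{equation}\label{eqHP}
  2\sqrt{2L^ik^i}\,\Big(1+O\Big(\frac{\ln k^i}{\sqrt{k^i}}\Big)\Big)+O(k^i).
\end{equation}
Later algorithms adapt to the complexity together with finer
statistics of the losses \cite{LS15,KvE15}; see also \cite{Ora26}.

Two features of this model are restrictive for infinite classes. All
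experts must have the same loss range, and the learner may change
experts at no charge. In a class of models of growing size, neither the
range nor the cost of replacing a model need be bounded. The two issues
have been studied separately. Multi-scale algorithms
\cite{BDHN19,FKMS17,CLW21} pay only for the range of the comparator, up
to constant and logarithmic factors, but their bounds do not include
switches. Lazy algorithms \cite{BB00,KV05,GVW10,DLN15,DM19} handle a fee
that is the same for all experts. For such a common fee, Zhang, Cutkosky
and Paschalidis \cite{ZCP22} adapt to a prior, and Altschuler and Talwar
\cite{AT21} obtain bounds with high probability. Both of these bounds
grow with the number of rounds, even if the comparator has no loss.

Here expert $i$ has losses in $[0,S^i]$ and charges $D^i$ each time the
learner leaves it. Put $B^i=S^i+D^i$. Our main result
(Theorem~\ref{thMain}) is that one perturbed leader, without hierarchy,
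satisfies
\begin{multline}\label{eqIntro}
  E[\mbox{loss}+\mbox{fees}]\;\le\;
  L^i+\sqrt{2(S^i+2D^i)L^ik^i}+B^ik^i\\
  +O\big(\sqrt{B^iL^i}+B^i\sqrt{k^i}+B^i\big)
\end{multline}
at all times and for all $i$. The left side includes the fees paid to
every expert visited, while the right side refers to expert $i$ alone.
The complexities must satisfy Kraft's inequality with the $i$th term
weighted by $\sqrt{B^i}$. We show that the two leading constants and the
exponent of this weight are best possible. We know of no earlier regret
bound that depends on the fees only through that of the comparator. The
setting of (\ref{eqHP}) is the case $S^i=1$, $D^i=0$. There the leading
term is halved, and it is still no larger than in (\ref{eqHP}) if every
switch is charged $3/2$.

Section~\ref{secSetup} defines the problem and the algorithm.
Section~\ref{secOne} proves an inequality for a single expert, and
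Section~\ref{secComb} sums it over experts and rounds to obtain the main
theorem. Section~\ref{secHP} passes from expected to actual cost.
Section~\ref{secLow} contains the lower bounds, and
Section~\ref{secDisc} compares the results with earlier work.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Setup and Notation}\label{secSetup}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\paradot{Setup}
The class of experts is finite or countable. Expert $i$ has a known
range $S^i>0$, fee $D^i\ge0$ and complexity $k^i\ge0$. In round $t$ the
learner selects an expert $I_t$, possibly at random, and then observes
all losses $s_t^i\in[0,S^i]$. The losses are arbitrary but fixed in
advance (oblivious adversary). The \emph{cost} after $T$ rounds is
\[
  C_T:=\sum_{t=1}^T\Big(s_t^{I_t}+D^{I_t}\one[I_{t+1}\ne I_t]\Big).
\]
For equal fees this is the usual switching cost model. The learner does
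not know $T$. We write $s_{1:t}^i=s_1^i+\dots+s_t^i$, and likewise for
other sequences. Further, $a\wedge b=\min\{a,b\}$ and
$a_+=\max\{a,0\}$. All constants hidden in $O(\cdot)$ are absolute.

\paradot{Complexities}
Let $B^i=S^i+D^i$, $\Bmin=\inf_iB^i$ and $\Bmax=\sup_iB^i\le\infty$.
The upper bounds assume
\begin{equation}\label{eqKraft}
  \Bmin\ge1\qquad\mbox{and}\qquad
  \sum_j\sqrt{B^j}\,\e^{-k^j}\le\sqrt{\Bmin}.
\end{equation}
If $\Bmin>0$, the first condition is a choice of units. If all $B^j$
are equal, the second is Kraft's inequality $\sum_j\e^{-k^j}\le1$, as in
\cite{HP05}. In general, any complexities that satisfy Kraft's
inequality satisfy it after adding $\frac12\ln(B^j/\Bmin)$ to $k^j$.

\paradot{The benchmark}
For a range $S$ and a fee $D$, and for $L,z\ge0$, define
\begin{equation}\label{eqPhi}
  \Phi(L,z):=\inf_{\eta>0}\;(\eta L+z)\Big(D+\frac{S}{1-\e^{-\eta S}}\Big).
\end{equation}
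For $S=1$ and $D=0$ this is the Hedge bound \cite{FS97} for an expert
of loss $L$ and complexity $z$, with the learning rate $\eta$ chosen in
hindsight. We write $\Phi^i$ for the function with parameters
$S^i,D^i$.

\paradot{The algorithm}
Let $f^i(y):=y+4\sqrt{B^iy}$. In this paper FPL means the following
rule.
\begin{quote}
Draw independent standard exponential variables $q^i$, and put
$z^i:=\ln(1+\e^{k^i-q^i})$.\\
In round $t=1,2,\dots$ select $I_t:=\arg\min_iX_{t-1}^i$, where
\[
  X_t^i:=f^i\big(\Phi^i(s_{1:t}^i,z^i)\big).
\]
\end{quote}

\paradot{Motivation}
The score in \cite{HP05} is $L+(k-q)/\eta$, with one learning rate for
all experts. Our $z$ is a positive version of $k-q$. Formula
(\ref{eqPhi}) multiplies $L+z/\eta$ by a factor that accounts for the
instability and the fees caused by the rate $\eta$, and then lets each
expert take the rate that suits it best. This rate depends on the
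expert's perturbation. The term $4\sqrt{By}$ pays for changes of the
rate. The resulting score distributions resemble the NormalHedge
potential \cite{CFH09}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Cost of One Expert bounded by its Score}\label{secOne}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We fix one expert and drop its index. Let $1/\theta$ denote the second
factor in (\ref{eqPhi}). Then $\theta$ ranges over $(0,1/B)$, and
\[
  \eta=\eta(\theta)=\frac1S\ln\frac{1-D\theta}{1-B\theta},\qquad
  \eta'(\theta)=\frac1{Q(\theta)},\qquad
  Q(\theta):=(1-D\theta)(1-B\theta).
\]
We will use the inequalities
\begin{equation}\label{eqChord}
  \eta(\theta)s\;\ge\;1-\e^{-\eta(\theta)s}\;\ge\;\frac{s\theta}{1-D\theta}
  \qquad(0\le s\le S).
\end{equation}
The second one holds by concavity in $s$, since it is an equality at
$s=0$ and $s=S$. For $L,y\ge0$ define
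\[
  \psi(L,y):=\sup_{0\le\theta<1/B}\{\theta y-\eta(\theta)L\}.
\]
The function $Q$ decreases strictly from $1$ to $0$ on $[0,1/B]$. For
$y>0$ let $\theta(L,y)$ be the point of this interval at which
$Q=1\wedge(L/y)$.

\begin{lemma}[Properties of the benchmark]\label{lemPhi}
Let $L,z\ge0$.
\begin{itemize}
\item[$i)$] $\Phi(L,z)\ge L+\max\{\sqrt{2(S+2D)Lz},\,Bz\}$, and
\[
  \Phi(L,z)\le L+\sqrt{2(S+2D)Lz}+Bz\le(\sqrt L+\sqrt{Bz})^2 .
\]
\item[$ii)$] $\psi(L,\cdot)$ vanishes on $[0,L]$. On $[L,\infty)$ it is
the inverse function of $\Phi(L,\cdot)$. For $y>0$,
\[
  \partial_y\psi(L,y)=\theta(L,y)\qquad\mbox{and}\qquad
  \psi(L,y)\le By\,\theta(L,y)^2 .
\]
\item[$iii)$] $\sqrt{\Phi(L,z')}-\sqrt{\Phi(L,z)}\le\sqrt B\,(\sqrt{z'}-\sqrt z)$
for $z'\ge z$.
\end{itemize}
\end{lemma}

\paradot{Proof}
$(i)$ From $\eta(\theta)/\theta=\frac1S\int_D^B\frac{dv}{1-v\theta}$ and
$\frac1S\int_D^Bv\,dv=\frac12(S+2D)$ we get
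\[
  1+\frac{(S+2D)\theta}{2}\;\le\;\frac{\eta(\theta)}\theta\;\le\;
  1+\frac{(S+2D)\theta}{2(1-B\theta)} .
\]
Insert this into $\Phi=\inf_\theta\{L\eta(\theta)/\theta+z/\theta\}$.
The lower bounds follow from the arithmetic-geometric mean inequality
and from $1/\theta>B$. For the upper bound write $1/\theta=B+\lambda$
and minimize over $\lambda>0$. The last inequality uses $S+2D\le2B$.

$(ii)$ For $L=0$ we have $\psi=y/B$, $\theta(0,y)=1/B$ and $\Phi=Bz$,
so all claims hold. For $L>0$ the function
$\theta\mapsto\theta y-\eta(\theta)L$ is strictly concave with
derivative $y-L/Q(\theta)$. Its unique maximizer is $\theta(L,y)$, which
therefore equals $\partial_y\psi$. Hence $\psi$ is zero on $[0,L]$ and
then increases strictly and continuously to infinity. By the
definitions, $\Phi(L,z)<y$ if and only if $z<\psi(L,y)$, so the two
functions are inverse. For $y>L$ and $\theta=\theta(L,y)$, inequality
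(\ref{eqChord}) gives $\eta(\theta)Q(\theta)\ge\theta(1-B\theta)$. Thus
$\psi=y(\theta-\eta(\theta)Q(\theta))\le By\theta^2$.

$(iii)$ By $(ii)$, the derivative of $\sqrt\psi$ with respect to
$\sqrt y$ is $\theta\sqrt{y/\psi}\ge1/\sqrt B$ for $y>L$. Now pass to
the inverse function.
\qed

Following \cite[Thm.~4]{HP05}, we will condition on the perturbations
of all experts but one. The best competing score is then a fixed
threshold $x$. The expert is selected if its score is below $x$, and it
can be left only if its score then reaches $x$. The next theorem pays
for both events with the increase of the score.

\begin{theorem}[Loss and fee bounded by score increase]\label{thOne}
Let $L\ge0$, $s\in[0,S]$ and $x\in[0,\infty]$. Let $q$ be standard
exponential, $z=\ln(1+\e^{k-q})$, and
\[
  X_1=f(\Phi(L,z)),\qquad X_2=f(\Phi(L+s,z)),\qquad
  w=\sqrt{(L+s)\wedge x}-\sqrt{L\wedge x}.
\]
Then
\[
  s\,P[X_1<x]+D\,P[X_1<x\le X_2]\;\le\;
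  E[X_2\wedge x-X_1\wedge x]+8\sqrt B\,\e^{-k}w .
\]
\end{theorem}

\paradot{Proof}
We may assume $s>0$. Put $L_1=L$ and $L_2=L+s$. For $j=1,2$ consider
the following functions of $y$:
\[
  \psi_j=\psi(L_j,y),\quad G_j=\e^{\psi_j},\quad
  \theta_j=\theta(L_j,y),\quad r_j=Q(\theta_j)=1\wedge\frac{L_j}y .
\]
We have $\theta_1\ge\theta_2$ and $\Delta:=G_1-G_2\ge0$. By
Lemma~\ref{lemPhi}$(ii)$,
\begin{equation}\label{eqCdf}
  P[X_j<f(y)]=P[z<\psi_j]=1\wedge\e^{-k}(G_j-1).
\end{equation}
Let $m^*=\Phi(L,\ln(1+\e^k))$. For $x\ge f(m^*)$ the left side of the
assertion is $s+DP[X_2\ge x]$, which is nonincreasing in $x$. The right
side is nondecreasing in $x$. It therefore suffices to treat $x=f(m)$
with $m\le m^*$. The truncation in (\ref{eqCdf}) is then inactive on
$[0,m]$, and
\[
  E[X_2\wedge x-X_1\wedge x]=\e^{-k}\int_0^m\Delta\,f'(y)\,dy .
\]
Since $G_j(0)=1$ and $G_j'=\theta_jG_j$, the assertion becomes
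\begin{equation}\label{eqGoal}
  \int_0^m\big[s\theta_1G_1+D(\theta_1G_1-\theta_2G_2)\big]dy
  \;\le\;\int_0^m\Big(1+2\sqrt{B/y}\Big)\Delta\,dy+8\sqrt B\,w .
\end{equation}

Using $\theta_2$ in the supremum that defines $\psi_1$ gives
$\psi_1\ge\psi_2+\eta(\theta_2)s$. So by (\ref{eqChord}),
\begin{equation}\label{eqDelta}
  \Delta\;\ge\;G_1\big(1-\e^{-\eta(\theta_2)s}\big)
  \;\ge\;\frac{s\theta_2G_1}{1-D\theta_2}.
\end{equation}
With $\eps:=B(\theta_1-\theta_2)$, the integrand on the left of
(\ref{eqGoal}) is therefore
\[
  s\theta_2G_1+D\theta_2\Delta+(s+D)(\theta_1-\theta_2)G_1
  \;\le\;\Delta+\eps G_1 .
\]
It remains to bound $\eps G_1$. The identity
$r_2-r_1=(\theta_1-\theta_2)[B(1-D\theta_2)+D(1-B\theta_1)]$ gives
\begin{equation}\label{eqEps}
  \eps\le\frac{r_2-r_1}{1-D\theta_2}.
\end{equation}
For $y\le L$ we have $\eps=0$. For $L<y\le m$ there are two cases.

Suppose $\psi_2\ge\frac14$. Then $\theta_2\ge1/(2\sqrt{By})$ by
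Lemma~\ref{lemPhi}$(ii)$. From $r_2-r_1\le s/y$, (\ref{eqEps}) and
(\ref{eqDelta}) we obtain
\[
  \eps G_1\le\frac{sG_1}{y(1-D\theta_2)}\le\frac{\Delta}{y\theta_2}
  \le2\sqrt{B/y}\;\Delta .
\]

Suppose $\psi_2<\frac14$. Then $y<\Phi(L+s,\frac14)$, so
Lemma~\ref{lemPhi}$(i)$ and $s\le B$ confine $y$ to the range
\begin{equation}\label{eqRange}
  \sqrt L<\sqrt y<\sqrt L+\tfrac32\sqrt B .
\end{equation}
Since $1-D\theta_2\ge\sqrt{r_2}$ and $y\le m\le x$, inequality
(\ref{eqEps}) yields $\eps\le2(\sqrt{r_2}-\sqrt{r_1})\le2w/\sqrt y$.
Also $w\le\sqrt s\le\sqrt B$. Hence
\[
  \eps G_1=\eps\Delta+\eps G_2
  \le2\sqrt{B/y}\;\Delta+2\e^{1/4}w/\sqrt y .
\]
The integral of the last term over (\ref{eqRange}) is
$6\e^{1/4}\sqrt B\,w\le8\sqrt B\,w$. This proves (\ref{eqGoal}).
\qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Combination of Bounds}\label{secComb}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

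In Theorem~\ref{thOne} the score increase has coefficient one, whatever
the range and the fee. The costs of all experts can therefore be charged
to the same quantity, namely the smallest score.

\begin{theorem}[FPL bound for individual ranges and fees]\label{thMain}
Under (\ref{eqKraft}), FPL is almost surely well defined. For every loss
sequence, every $T$ and every expert $i$,
\[
  \sqrt{E[C_T]}\;\le\;\sqrt{\Phi^i(s_{1:T}^i,k^i)}+7\sqrt{B^i}.
\]
\end{theorem}

\paradot{Proof}
Scores are nondecreasing in $t$, and Lemma~\ref{lemPhi}$(i)$ gives
$X_t^j\ge s_{1:t}^j+z^j$. For every $x$ we have
$\sum_jP[z^j\le x]\le\e^x\sum_j\e^{-k^j}<\infty$. By the Borel--Cantelli
lemma, almost surely only finitely many scores lie below any given
level. Hence $M_t:=\min_jX_t^j$ is attained. The minimizer is almost
surely unique, because the scores are independent and have no atoms.

Fix $t\le T$ and $j$, and let $x=\min_{l\ne j}X_{t-1}^l$, which is
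independent of $q^j$. Almost surely, $I_t=j$ if and only if
$X_{t-1}^j<x$. If moreover $I_{t+1}\ne j$, then $X_t^j\ge x$. Since
scores do not decrease, $X_t^j\wedge x\le M_t$, and so
\[
  X_t^j\wedge x-X_{t-1}^j\wedge x\;\le\;\one[I_t=j]\,(M_t-M_{t-1}).
\]
We apply Theorem~\ref{thOne} conditionally on $x$, with
$L=s_{1:t-1}^j$ and $s=s_t^j$. If $x\le L$, then $w=0$. Otherwise
$L\le(L+s)\wedge x\le X_t^j\wedge x\le M_T$. In both cases
\[
  w\;\le\;w_t^j:=\sqrt{s_{1:t}^j\wedge M_T}-\sqrt{s_{1:t-1}^j\wedge M_T}.
\]
Consequently
\begin{multline*}
  E\big[\one[I_t=j]\,(s_t^j+D^j\one[I_{t+1}\ne j])\big]\\
  \le\;E\big[\one[I_t=j]\,(M_t-M_{t-1})\big]+8\sqrt{B^j}\,\e^{-k^j}E[w_t^j].
\end{multline*}
All terms are nonnegative, so we may sum over $j$ and $t$ in any order.
Both sums over $t$ telescope, and (\ref{eqKraft}) gives
\[
  E[C_T]\le E\big[M_T+8\sqrt{\Bmin M_T}\big]
  \le E\big[(\sqrt{M_T}+4\sqrt{B^i})^2\big].
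\]
Finally $z^i\le k^i+1$ and $\sqrt{f^i(y)}\le\sqrt y+2\sqrt{B^i}$. With
Lemma~\ref{lemPhi}$(iii)$ this shows
$\sqrt{M_T}\le\sqrt{X_T^i}\le\sqrt{\Phi^i(s_{1:T}^i,k^i)}+3\sqrt{B^i}$.
\qed

Squaring and using Lemma~\ref{lemPhi}$(i)$ gives (\ref{eqIntro}) with
explicit constants.

\begin{corollary}[Regret including fees]\label{corMain}
Under (\ref{eqKraft}), for all $T$ and $i$, with $L^i=s_{1:T}^i$,
\[
  E[C_T]-L^i\le\sqrt{2(S^i+2D^i)L^ik^i}+B^ik^i
  +14\sqrt{B^iL^i}+14B^i\sqrt{k^i}+49B^i .
\]
\end{corollary}

\paradot{Remark}
If all fees are zero, one may draw a new $q$ in each round. The
conditional distribution of $I_t$ then depends only on the past losses,
and Theorem~\ref{thMain} bounds the sum of the conditional expected
losses along every loss sequence. So the result extends to adaptive
adversaries, as in \cite[Sec.~8]{HP05}. With positive fees an adaptive
adversary can force linear regret on any learner \cite{AT21}.

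%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Bounds with High Probability}\label{secHP}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Hutter and Poland obtain concentration by drawing a new perturbation in
each round. With fees this can cause linear regret. We also draw a new
perturbation in each round, but use it mainly for comparison. An account
records how much more the current perturbation has cost than the new
ones, and the state of the account determines when to replace it.

\paradot{Reseeding}
Let $\mu$ be the distribution of a random seed $q$. Let
$c_t(q)\in[0,1]$ be measurable costs with means $\bar c_t$ under $\mu$.
Let $1\le V_1\le V_2\le\dots$ satisfy $V_t\ge\bar c_{1:t}$, and put
$V_0=0$. The $c_t$ and $V_t$ are nonrandom and become known after round
$t$. Let $\nu_0(y)=\frac18\e^{-|y|/4}$, and let $\nu_t$ be the
convolution of $\nu_0$ with the normal distribution ${\cal N}(0,V_t)$.
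All draws below are independent.
\begin{quote}
Draw $q_1\sim\mu$ and $Y_0\sim\nu_0$. Use seed $q_t$ in round $t$.
After that round:\\
-- Draw $\xi_t\sim{\cal N}(0,V_t-V_{t-1})$ and put $Y_t'=Y_{t-1}+\xi_t$.\\
-- Draw $q_t'\sim\mu$ and put $h_t=c_t(q_t)-c_t(q_t')$.\\
-- With probability $\alpha_t=\big(1-\nu_t(Y_t'+h_t)/\nu_t(Y_t')\big)_+$
put $\rho_t=1$ and $(q_{t+1},Y_t)=(q_t',Y_t')$.\\
-- Otherwise put $\rho_t=0$ and $(q_{t+1},Y_t)=(q_t,Y_t'+h_t)$.
\end{quote}
This is a Metropolis step in which a rejection exchanges the two seeds,
just as it reverses the direction in Gustafson's guided walk
\cite{Gus98}. Controlling a running sum by preserving its distribution
is an idea from online discrepancy \cite{LSS22}.

\begin{lemma}[Invariance]\label{lemInv}
For every $t\ge0$, $q_{t+1}$ and $Y_t$ are independent, with
distribution $\mu$ and density $\nu_t$ respectively.
\end{lemma}

\paradot{Proof}
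By induction, $(q_t,q_t',Y_t')$ has distribution
$\mu\otimes\mu\otimes\nu_t$. Let $q'$ be the seed discarded in round
$t$, and let $h=c_t(q)-c_t(q')$. The outcome $(q,y)$ arises either by
keeping $q$ with $Y_t'=y-h$, or by replacing $q'$ with $Y_t'=y$. Its
density with respect to $\mu(dq)\,dy$ is therefore
\[
  \int\Big[\nu_t(y-h)\wedge\nu_t(y)+\big(\nu_t(y)-\nu_t(y-h)\big)_+\Big]\mu(dq')
  =\nu_t(y).
\]
\qed

\begin{lemma}[Concentration with few replacements]\label{lemConc}
For every $T\ge1$ and $x\ge1$, with probability at least $1-7\e^{-x}$,
\[
  \sum_{t=1}^T\big(c_t(q_t)+\rho_t\big)\le V_T+O\big(\sqrt{V_Tx}+x\big).
\]
\end{lemma}

\paradot{Proof}
Put $\beta=\sqrt{V_Tx}+x$ and $\omega_t=\frac14\wedge3\sqrt{x/V_t}$.
Unless indicated, sums run over $t\le T$. From $V_t\ge\bar c_{1:t}$ we
get $\sum\bar c_t/\sqrt{V_t}\le2\sqrt{V_T}$.

\emph{Replacement probabilities.} Condition on $h_t=h$. By
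Lemma~\ref{lemInv}, $Y_t'$ still has density $\nu_t$. So the conditional
mean of $(\alpha_t-\omega_t|h|)_+$ is $H(\nu_t)$, where
\[
  H(\nu):=\int\big((1-\omega_t|h|)\nu(y)-\nu(y+h)\big)_+dy .
\]
The functional $H$ is convex and translation invariant, so convolution
with a probability distribution does not increase it. If
$\omega_t=\frac14$, then $H(\nu_t)\le H(\nu_0)=0$. Otherwise
$\omega_t\ge(\sqrt{2x}+1)/\sqrt{V_t}$. The density $\varphi$ of
${\cal N}(0,V_t)$ satisfies
$1-\varphi(y+h)/\varphi(y)\le(yh+h^2/2)/V_t$. As $|h|\le1\le V_t$, we
obtain, with $\xi$ standard normal,
\[
  H(\nu_t)\le H(\varphi)\le\frac{|h|}{\sqrt{V_t}}\,E\big[(\xi-\sqrt{2x})_+\big]
  \le\frac{|h|}{\sqrt{V_t}}\,\e^{-x}.
\]
Now $E|h_t|\le2\bar c_t$. By Markov's inequality, except with
probability $\e^{-x}$,
\begin{equation}\label{eqAlpha}
  \alpha_{1:T}\le\sum\omega_t|h_t|+4\sqrt{V_T}.
\end{equation}

\emph{The account.} Let
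$A_t=\sum_{\tau\le t}(1-\rho_\tau)h_\tau=Y_t-(Y_0+\xi_{1:t})$. Both
terms of this difference have density $\nu_t$. By the Cauchy--Schwarz
inequality, for $0<\gamma\le\frac1{16}$ and $0\le t\le T$,
\[
  E[\e^{\gamma A_t}]\le\frac{\e^{2\gamma^2V_t}}{1-64\gamma^2}
  \le\tfrac43\,\e^{2\gamma^2V_T}.
\]
The $\omega_t$ are nonincreasing and at most one. Summation by parts
shows that $\bar A:=\sum\omega_t(1-\rho_t)h_t$ is a convex combination
of $A_0=0,A_1,\dots,A_T$ with nonrandom coefficients. By Jensen's
inequality it obeys the same bound. Taking
$\gamma=\frac1{16}\wedge\sqrt{x/V_T}$, we get, except with probability
$\frac83\e^{-x}$,
\begin{equation}\label{eqA}
  \max\{A_T,\bar A\}\le2\gamma V_T+x/\gamma=O(\beta).
\end{equation}

\emph{Conclusion.} Each of the following fails with probability at most
$\e^{-x}$:
\begin{equation}\label{eqThree}
  \sum c_t(q_t')\le V_T+O(\beta),\qquad
  \sum\omega_tc_t(q_t')=O(\beta),\qquad
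  \rho_{1:T}\le2\alpha_{1:T}+x .
\end{equation}
The first two are Bernstein's inequality for sums of independent
variables in $[0,1]$, with means at most $V_T$ and $6\sqrt{V_Tx}$
respectively. The third holds because
$\exp(\rho_{1:t}-(\e-1)\alpha_{1:t})$ is a supermartingale. Since
\[
  |h_t|\le h_t+2c_t(q_t')\le(1-\rho_t)h_t+\rho_t+2c_t(q_t'),
\]
inequalities (\ref{eqAlpha})--(\ref{eqThree}) and $\omega_t\le\frac14$
give $\rho_{1:T}\le\frac12\rho_{1:T}+O(\beta)$. Hence
$\rho_{1:T}=O(\beta)$. The claim follows from
$\sum c_t(q_t)\le\sum c_t(q_t')+A_T+\rho_{1:T}$.
\qed

Suppose $\Bmax<\infty$, and let $I_t(q)$ be the choice of FPL under
perturbation $q$. \emph{Reseeded FPL} selects $I_t(q_t)$, where the
procedure above is run with
\begin{align*}
  c_t(q)&=\Big(s_t^{I_t(q)}+D^{I_t(q)}\one[I_{t+1}(q)\ne I_t(q)]\Big)\big/\Bmax,\\
  V_t&=\inf_i\Big(\sqrt{\Phi^i(s_{1:t}^i,k^i)/\Bmax}+7\Big)^2 .
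\end{align*}
Both are known after round $t$. The algorithm takes no confidence level
as input.

\begin{theorem}[Bound on the actual cost]\label{thHP}
Assume (\ref{eqKraft}) and $\Bmax<\infty$. For every loss sequence,
every $T$ and every $\delta\in(0,1)$, with probability at least
$1-\delta$ reseeded FPL satisfies
\[
  \sqrt{C_T}\;\le\;\sqrt{\Phi^i(s_{1:T}^i,k^i)}
  +O\Big(\sqrt{\Bmax\ln(7/\delta)}\Big)\qquad\mbox{for all }i.
\]
\end{theorem}

\paradot{Proof}
Theorem~\ref{thMain} gives $V_t\ge\bar c_{1:t}$. A replacement adds at
most one fee, so $C_T\le\Bmax\sum_t(c_t(q_t)+\rho_t)$. Apply
Lemma~\ref{lemConc} with $x=\ln(7/\delta)$ and take square roots.
\qed

In particular, if all experts have the same $S$ and $D$, the actual
regret including fees is, with probability at least $1-\delta$, at most
\begin{equation}\label{eqHPexplicit}
  \sqrt{2(S+2D)L^ik^i}+Bk^i+O\big(\sqrt{BL^ix}+B\sqrt{k^ix}+Bx\big),
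  \qquad x=\ln\tfrac7\delta .
\end{equation}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Lower Bounds}\label{secLow}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We first show that no learner can do substantially better than $\Phi$,
even if all experts are of one type and their smallest loss is known.
Random losses and large deviations are the classical tools for this
\cite{Vov98}, and hitting one random expert at a time solves the game
without fees \cite{AWY08}. We let each hit continue for a geometric
number of rounds, so that leaving and staying are equally expensive.

Let $S=1$ and $B=1+D$. Let $g\ge1$ be geometric with $P[g>l]=(D/B)^l$
for $l\ge1$, so that $E[g]=B$. Let $Z(y)$, $y\ge0$, be the compound
Poisson process with jump rate $1/B$ and jumps distributed as $g$. Then
$E[Z(y)]=y$. Summing a geometric series gives
\[
  E[\e^{-\eta Z(y)}]=\e^{-\theta y},\qquad\mbox{where}\quad
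  \theta=\frac1BE[1-\e^{-\eta g}]=\Big(D+\frac1{1-\e^{-\eta}}\Big)^{-1}.
\]
This is the relation between $\eta$ and $\theta$ of
Section~\ref{secOne}.

\begin{lemma}[Lower tail of the loss process]\label{lemTail}
For $m>L\ge0$,
\[
  P[Z(m)\le L]\ge\exp\Big(-\big(\sqrt{\psi(L,m)}+5\big)^2\Big).
\]
\end{lemma}

\paradot{Proof}
For $L=0$ the probability is $\e^{-m/B}=\e^{-\psi(0,m)}$. Let $L>0$.
Under the tilted distribution with density $\e^{\theta m-\eta Z(m)}$,
the variable $Z(m)$ has mean $a=\frac mBE[g\e^{-\eta g}]$ and variance
$\sigma^2=\frac mBE[g^2\e^{-\eta g}]$. The continuous function
$a+2\sigma$ exceeds $m$ at $\eta=0$ and tends to zero as
$\eta\to\infty$. Choose $\eta>0$ with $a+2\sigma=L$. Then
\[
  \kappa:=\theta m-\eta a=\frac mBE\big[1-(1+\eta g)\e^{-\eta g}\big]
  \ge\tfrac12\eta^2\sigma^2 .
\]
Hence $\psi(L,m)\ge\theta m-\eta L\ge\kappa-\sqrt{8\kappa}$, which
implies $\sqrt\kappa\le\sqrt{\psi(L,m)}+\sqrt8$. By Chebyshev's
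inequality, the event $a-2\sigma\le Z(m)\le L$ has tilted probability at
least $\frac34$. Undoing the tilt,
\[
  P[Z(m)\le L]\ge\tfrac34\,\e^{\eta(a-2\sigma)-\theta m}
  \ge\tfrac34\,\e^{-\kappa-\sqrt{8\kappa}}
  \ge\e^{-(\sqrt\kappa+\sqrt2)^2}.
\]
It remains to note that $\sqrt8+\sqrt2<5$.
\qed

\begin{theorem}[Every learner lower-bounded by the benchmark]\label{thLow}
Consider $n<\infty$ experts with common range $S$ and fee $D$, and let
$L\ge0$. For every randomized learner, which may know $L$, there are a
$T$ and a loss sequence with $\min_is_{1:T}^i\le L$ and
\[
  \sqrt{E[C_T]}\;\ge\;\sqrt{\Phi(L,\ln n)}-9\sqrt B .
\]
\end{theorem}

\paradot{Proof}
By scaling we may assume $S=1$. Let $Z^1,\dots,Z^n$ be independent
copies of $Z$, and list all their jumps in chronological order. Replace
a jump of size $g$ of $Z^j$ by a \emph{burst} of $g$ rounds, in which
expert $j$ has loss one and the others have loss zero. Let $J_t$ be the
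expert hit in round $t$. Whatever the past, the current burst continues
with probability $D/B$, and otherwise $J_{t+1}$ is uniform.

Let $N$ be the first round after which all experts have loss greater
than $L$. Put $\tau^j=\inf\{y:Z^j(y)>L\}$ and $\tau=\max_j\tau^j$. These
stopping times are integrable, so Wald's identity gives
$E[\tau^1]\ge L$ and $E[\sum_jZ^j(\tau)]=nE[\tau]$. The sum
$\sum_jZ^j(\tau)$ equals $N$ plus the remaining length of the burst
containing round $N$, which has mean $D$. Hence $E[N]=nE[\tau]-D$.

Let $u_t=\one[I_t=J_t]$ and $\chi_t=\one[I_{t+1}\ne I_t]$, with
$u_0=\chi_0=0$. Let ${\cal F}_t$ be generated by $J_1,\dots,J_t$ and the
learner's random bits. For $t\ge1$,
\[
  B\,E[u_{t+1}\mid{\cal F}_t]=D\,\one[I_{t+1}=J_t]+\tfrac1n
  \ge D(u_t-\chi_t)+\tfrac1n ,
\]
and the resulting inequality also holds for $t=0$. Multiply by
$\one[t<N]$, sum over $t\ge0$ and take expectations. Since $B-D=1$ and
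$u_N\le1$, we get
\begin{equation}\label{eqTau}
  E[C_{N-1}]=E\sum_{t<N}(u_t+D\chi_t)\ge\frac{E[N]}n-B\ge E[\tau]-2B .
\end{equation}

Put $k=\ln n$. We claim that
$\sqrt{E[\tau]}\ge\sqrt{\Phi(L,k)}-7\sqrt B$. For $k\le36$ this follows
from $E[\tau]\ge L$ and Lemma~\ref{lemPhi}$(i)$. For $k>36$ let
$m=\Phi(L,(\sqrt k-6)^2)$. By Lemma~\ref{lemTail},
$p:=P[\tau^1>m]\ge\e^{-(\sqrt k-1)^2}$, so
$(n-1)p\ge\frac12\e^{2\sqrt k-1}\ge k$. Thus the event that
$\tau^j\le m$ for all $j\ge2$ has probability at most $\e^{-k}$. On this
event, which is independent of $\tau^1$, we use $\tau\ge\tau^1$. On its
complement we use $\tau\ge m$. Together with
$m-L\le2\sqrt m(\sqrt m-\sqrt L)\le2\sqrt{Bmk}$, this gives
\[
  E[\tau]\ge m-(m-L)\e^{-k}\ge m-\sqrt{Bm}.
\]
Therefore $\sqrt{E[\tau]}\ge\sqrt m-\sqrt B$, and the claim follows from
Lemma~\ref{lemPhi}$(iii)$.

By (\ref{eqTau}), $\sqrt{E[C_{N-1}]}\ge\sqrt{\Phi(L,k)}-9\sqrt B$. For
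some realization of the losses, the learner's expected cost is at least
this average $E[C_{N-1}]$. Take that realization and $T=N-1$.
\qed

\begin{corollary}[Minimax cost]\label{corMinimax}
For $n$ experts with common range $S$ and fee $D$, let $C^*(L,n)$ be the
minimax expected cost over all finite sequences on which some expert has
loss at most $L$. For all $S,D,L,n$,
\[
  -9\sqrt B\;\le\;\sqrt{C^*(L,n)}-\sqrt{\Phi(L,\ln n)}\;\le\;7\sqrt B .
\]
\end{corollary}

Let $L\to\infty$ and then $n\to\infty$, and use Lemma~\ref{lemPhi}$(i)$.
This shows that the coefficient $\sqrt{2(S+2D)}$ in
Corollary~\ref{corMain} cannot be lowered. Taking $L=0$ shows the same
for the coefficient $B$ of $k$.

We turn to the weight $\sqrt{B^j}$ in (\ref{eqKraft}). Consider two
experts. The first has range $1$, fee $0$ and complexity $1$. The second
has range $S$, fee $D$ and complexity $K$, with $B=S+D\ge1$. Condition
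(\ref{eqKraft}) allows $K=1+\frac12\ln B$.

\begin{theorem}[The surcharge is necessary]\label{thKraft}
Fix $a\ge0$. Suppose that for these two experts some learner satisfies
the conclusion of Theorem~\ref{thMain} with $a$ in place of $7$. Then
$K\ge(\frac12-o(1))\ln B$ as $B\to\infty$.
\end{theorem}

\paradot{Proof}
Let $p_t$ be the probability that the learner selects the second expert
in round $t$ if all earlier loss vectors were $(1,0)$. Put
$T=\lceil B(\sqrt K+a)^2+B\rceil$. After $T$ rounds with losses $(1,0)$,
the guarantee for the second expert gives
$T-p_{1:T}\le B(\sqrt K+a)^2$. Hence $p_{1:T}\ge B$.

Now take $t<T$ rounds with losses $(1,0)$, followed by
$\lceil B/S\rceil$ rounds with losses $(0,S)$. A learner that selects
the second expert in round $t+1$ pays at least $B$ from then on, whether
it stays or leaves. With $b=(a+2)^2$, the guarantee for the first expert
gives
\[
  t-p_{1:t}+Bp_{t+1}\le(\sqrt t+1+a)^2\le t+b\sqrt T .
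\]
So $p_{1:t}+b\sqrt T$ grows by a factor of at most $1+1/B$ per round,
and $B\le p_{1:T}\le b\sqrt T\,\e^{T/B}$. Thus $v=T/B$ satisfies
$\sqrt v\,\e^v\ge\sqrt B/b$. Since $v\le(\sqrt K+a)^2+2$, the claim
follows.
\qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Discussion and Open Problems}\label{secDisc}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Table~\ref{tabCompare} lists the closest earlier bounds.

\begin{table}[ht]\centering\small
\begin{tabular}{|l|c|c|c|c|}
\hline
Source & Weights & Ranges & Fees & Main regret term\\ \hline
\cite{HP05} & general & $1$ & none & $2\sqrt{2Lk}$\\
\cite{REGK14} & uniform & $1$ & none & $2\sqrt{L\ln n}$\\
\cite{LS15,KvE15} & general & $1$ & none & $O(\sqrt{L(k+\ln\ln T)})$\\
\cite{CLW21} & uniform & individual & none & $\tilde O(\sqrt{SL\ln n})$\\
\cite{ZCP22} & general & $1$ & common & $O(\sqrt{BT(k+1)})$\\
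Thm.~\ref{thMain} & general & individual & individual & $\sqrt{2(S+2D)Lk}$\\ \hline
\cite{AT21} & uniform & $1$ & common & $O(\sqrt{BT\ln n\,\ln(1/\delta)})$\\
Eq.~(\ref{eqHPexplicit}) & general & common & common &
 $\sqrt{2(S+2D)Lk}+O(\sqrt{BL\ln(7/\delta)})$\\ \hline
\end{tabular}
\caption{\label{tabCompare}Regret including fees against an expert with
parameters $L,k,S,D$, where $B=S+D$. The last two rows hold with
probability $1-\delta$.}
\end{table}

\paradot{The price of adaptivity}
Theorems~\ref{thMain} and~\ref{thLow} compare FPL with a learner that is
told $L^i$ and faces about $\e^{k^i}$ experts, all with the range and
fee of expert $i$. On the scale $\sqrt{\mbox{cost}}$, their worst-case
guarantees differ by $O(\sqrt{B^i})$. This is a lower order term for
large $k^i$. For small $k^i$ our bounds give only the order of the
regret, and the numerical constants have not been optimized. The
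second-order bounds of \cite{KvE15,CLW21}, which do not include fees,
can be smaller than any bound in terms of $L$ on favorable data.

\paradot{Fees}
The combination $1+2D$ already appears, as a diffusion coefficient, in
the continuous-time derivation of \cite{ZCP22}. The discrete-time bound
proved there has a larger constant and depends on $T$. Unequal movement
costs are standard in metrical task systems, see for example
\cite{BCLL19}, where the aim is a competitive ratio against a moving
comparator. We charge fees on leaving an expert. Charging them on
entering changes the total only through the first and last expert
visited. For unbounded fees that difference can be large, and
Theorem~\ref{thMain} makes no claim about it.

\paradot{High probability}
Earlier conversions from expected to actual cost are based on restarts.
That of \cite{KKKM13} loses a factor $1+\eps$ in the competitive ratio.
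That of \cite{AT21} multiplies the regret by
$O(\sqrt{\ln(1/\delta)})$ and needs $\delta$ in advance.
Theorem~\ref{thHP} keeps the optimal leading term and holds for all
$\delta$ with one algorithm. Its deviation term, however, involves
$\Bmax$ rather than $B^i$. Which tail bounds are attainable for
unbounded ranges and fees remains open.

\paradot{Computation}
As in \cite{HP05}, the algorithm minimizes over the whole class, and we
have not addressed its running time for infinite classes. Our scores are
not linear in the losses. It would be useful to know whether the same
bounds can be reached on structured classes with only a linear
optimization oracle.

\end{document}
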